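# Congestion Control and Scheduling under Time-Varying Traffic: A Binomial Law for Worst-Case Slowdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah and Xie asked what delay an ideal datacenter controller can offer each flow. For time-homogeneous Poisson traffic they achieved the baseline $O(\#\text{hops}\times\text{flow-size}/\text{gap-to-capacity})$. We answer the question, in the worst case over networks and traffic, when the Poisson rates may vary in time. Flows are divisible, have arbitrary sizes, and follow fixed routes of at most $d$ unit-capacity queues with unlimited buffers. The offered load of every queue is at most $\rho<1$ at every instant. We prove that the optimal slowdown (mean delay divided by size) is

$$\binom{d+\beta}{d},\qquad \beta=\frac{\rho}{1-\rho},$$

up to a factor polynomial in $d$ and independent of $\rho$.

For fixed $d$, the optimum is therefore of order $(1-\rho)^{-d}$, so the hop count becomes the heavy-traffic exponent. This order is already forced on trees with two flow sizes. The lower bounds hold for centralized policies that know all future arrivals. They use networks and size ratios that grow with $d$ and $1/(1-\rho)$. The upper bound is achieved online by emulating, on every sample path, a collection of isolated single-server queues.

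## 1. Introduction

A datacenter has a single operator, who can in principle decide when every packet is sent. Systems such as Fastpass [18] do so. This led Shah and Xie [21] to ask for the best per-flow delay that a controller can achieve. For Poisson arrivals with constant rates, they gave a joint congestion control and scheduling policy whose mean delay for a flow of size $x$ is

$$O\Big(\frac{xd}{1-\rho}+d\Big). \tag{1.1}$$

Here $d$ is the length of the route and $\rho$ is the largest load on it. The additive term comes from packetization. The bound depends neither on the size of the network nor on the sizes of the other flows.

The proof of (1.1) uses product-form equilibria, and so it needs constant rates. Measured datacenter traffic mixes very short flows with very long ones, and its traffic matrix changes quickly [12]. An operator can more plausibly promise that no link is overloaded than that the traffic pattern stays fixed. For a single link this weaker promise is enough. Last-come-first-serve preemptive-resume (LCFS-PR) service gives mean delay at most $x/(1-\rho)$ however the rates move. One might expect a good controller to extend this to (1.1) in a network.

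We show that no controller can, and we determine what replaces (1.1).

### 1.1 Related Work

**Baseline performance.** Product-form networks [16] and the store-and-forward allocation [7] give mean delay $x\sum_v(1-\rho_v)^{-1}$, where the sum is over the route. Harrison, Mandayam, Shah and Yang [13] proposed this as a performance baseline. Shah and Xie [21] attained it under both congestion control and scheduling constraints. They also discuss renewal arrivals, which have constant rates. Our lower bounds do not concern that extension.

**Adversarial queueing.** The closest work on changing traffic is adversarial queueing theory, introduced by Borodin et al. [8], who also consider stochastic adversaries. For unit packets, Andrews et al. [2] proved a delay bound of order $(1-\rho)^{-d}$ for the shortest-in-system rule. Our Proposition 3.3 is a stochastic version of their argument. For unit packets this bound is far from optimal, since other protocols achieve polynomial delay [2, 3].

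Superpolynomial lower bounds are known for restricted classes of protocols [5]. Hierarchical examples with large delay are known for aggregate FIFO scheduling [10], and offline impossibility results are known at load exactly one [20]. Our lower bounds hold below capacity and for every policy. The new obstruction is the requirement that delay be proportional to each flow's own size.

**Slowdown and flow time.** Slowdown, or stretch, is a standard scheduling objective [6] and a standard measure for datacenter transports [1]. Competitive analysis of network scheduling [9, 15] compares an online policy with the offline optimum. We bound the offline optimum itself in terms of the load.

**Emulation and deadlines.** Emulation goes back to Prabhakar and McKeown [19]. Releasing flows according to a simulated system is the architecture of [21]. We also use initial delays [17], per-hop deadlines [4], and the interval criterion for earliest-deadline-first (EDF) scheduling [14]. Spreading work evenly on a logarithmic time scale is akin to randomized doubling [11].

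### 1.2 Our approach

Very short flows cannot wait. A queue that carries them at load $\rho$ therefore leaves capacity only $1-\rho$ to long flows. Suppose that many upstream queues, one after another, receive long flows and then switch to short ones. The long flows are stalled, and work of the order of $1/(1-\rho)$ of them accumulates behind a common downstream queue. That queue now switches to short flows, and the process repeats one level higher. No queue is ever overloaded, yet each level multiplies the delay.

To obtain the binomial coefficient, we let each queue stall $d$ groups of flows, one for each position on a route. Hop $k$ then multiplies the age of a flow by about $1+\beta/k$.

Our policy is designed against this accumulation. It simulates each queue in isolation and holds a flow until the flow has cleared all the simulated queues on its route. It then releases the flow in pieces at geometrically spaced ages. Only a small fraction of the old traffic can then fall due in any given interval.

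### 1.3 Our Contributions

1. We determine the optimal worst-case slowdown for time-varying Poisson traffic up to a factor polynomial in $d$, uniformly over all loads. For fixed load, we determine it up to a factor polylogarithmic in $d$.
2. On trees with two flow sizes, we show that the baseline *sum* of the terms $(1-\rho_v)^{-1}$ becomes their *product* in the worst case, up to a factor depending only on the depth.
3. We prove an emulation theorem that holds for every arrival sequence and every topology, including cyclic ones.

### 1.4 Organization

Section 2 gives the model and Section 3 states the results. Sections 4 and 5 describe and analyze the congestion control and scheduling policies. Section 6 proves the lower bounds, and Section 7 discusses their scope.

## 2. Model and Notation

### 2.1 Network and Traffic

As in [21], a network is a finite directed graph with node set $\mathcal V$. Each node is a queue with unit service rate and an unlimited buffer, and represents one directed physical link. A *route* $j$ is a path of $d_j\le d$ distinct nodes. A flow has a route $j$ and a size $x>0$, and the pair $(j,x)$ is its *type*. Each instance has finitely many types.

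The network is empty at time $0$. Flows of different types arrive as independent Poisson processes with deterministic measurable rates $\lambda_{j,x}(t)$. The load of node $v$ at time $t$ is

$$f_v(t)=\sum_{j\ni v}\sum_x x\,\lambda_{j,x}(t).$$

The traffic is *$\rho$-admissible* if $f_v(t)\le\rho$ for all $v$ and $t$.

### 2.2 Policies

Let flow $i$ have arrival time $t_i$, size $x_i$ and route $j$. A *schedule* specifies the amount $F_{i,k}(t)$ of this flow that has been served at its $k$-th node by time $t$. These functions are nondecreasing, vanish for $t\le t_i$, and satisfy

$$x_i\ge F_{i,1}(t)\ge F_{i,2}(t)\ge\dots\ge F_{i,d_j}(t).$$

During any interval, the total service at a node is at most the length of the interval. The *delay* $D_i$ is the time from $t_i$ until $F_{i,d_j}$ reaches $x_i$. It includes any waiting at the source.

Packet-by-packet forwarding and end-to-end bandwidth sharing both produce schedules of this kind. A *policy* is a measurable, possibly randomized, map from the whole arrival sequence to a schedule. It is *online* if its decisions up to each time $t$ depend only on the arrivals up to $t$.

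### 2.3 Notation

The *slowdown* of a policy on given traffic is the least $S$ such that

$$\mathbb E\sum_{i\text{ of type }(j,x),\ t_i\in I}D_i\ \le\ S\,x\int_I\lambda_{j,x}(t)\,dt$$

for every type $(j,x)$ and every bounded interval $I$. Define

$$S^*(d,\rho)=\sup_{\text{network, traffic}}\ \ \inf_{\text{policy}}\ \text{slowdown}.$$

The supremum is over all networks with routes of at most $d$ nodes and all $\rho$-admissible traffic. If the rates are required to be constant, the product-form results above give slowdown at most $d/(1-\rho)$.

For $b>0$ and an integer $n\ge0$, write

$$B_n(b)=\prod_{k=1}^n\Big(1+\frac bk\Big)=\binom{n+b}{n}.$$

Throughout, $\beta=\rho/(1-\rho)$, $B=B_d(\beta)$ and $L=1+\ln d$. Note that $1+\beta=1/(1-\rho)$ and $\sum_{k\le d}1/k\le L$.

## 3. Main Results

**Theorem 3.1 (Binomial law).** *For every $d\ge1$ and $\rho\in(0,1)$,*

$$\frac{B}{256\,d^2}\ \le\ S^*(d,\rho)\ \le\ 15\,d^4B \tag{3.1}$$

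*and*

$$\frac{(1-\rho)^2}{256\,L^2}\,B\ \le\ S^*(d,\rho)\ \le\ \frac{1000\,L^3}{(1-\rho)^5}\,B. \tag{3.2}$$

*Each upper bound is achieved by an online policy that knows only $d$, $\rho$, and the route and size of each flow that has arrived. The lower bounds hold on acyclic networks with piecewise constant rates.*

The table compares three regimes.

| Regime | Baseline, constant rates | $S^*(d,\rho)$, time-varying rates |
|---|---|---|
| $d$ fixed, $\rho\to1$ | $d/(1-\rho)$ | $\Theta\big((1-\rho)^{-d}\big)$ |
| $\rho=d/(d+1)$, $d\to\infty$ | $d(d+1)$ | $4^d$, up to powers of $d$ |
| $\rho$ fixed, $d\to\infty$ | $\Theta(d)$ | $d^{\rho/(1-\rho)}$, up to powers of $\log d$ |

The heavy-traffic order is already forced on trees, the topology that motivates [21]. Consider a tree directed toward its root. The leaves are at level $1$, the root is at level $d$, and each node at level $k+1$ has $m_k$ children. Let $M=m_1\cdots m_{d-1}$ be the number of leaves.

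**Theorem 3.2 (Trees).** *Let $\rho_1,\dots,\rho_d\in[\frac12,1)$ satisfy*

$$\sum_{k<d}(1-\rho_k)(m_k-1)\le\tfrac14 .$$

*There is traffic on this tree, with two flow sizes and with load at most $\rho_k$ at level $k$ at all times, on which every policy has slowdown at least*

$$\frac{M}{256\,(1-\rho_d)}.$$

On a fixed tree in heavy traffic, the coefficient of $1/(1-\rho)$ is thus at least proportional to the number of leaves, whereas the baseline coefficient is the depth.

For comparison, consider the *shortest-in-system* rule. Flows are forwarded whole, and each node gives preemptive priority to the flow that entered the network most recently.

**Proposition 3.3.** *Under shortest-in-system, consider a flow of size $x$ with route $(v_1,\dots,v_n)$. If $f_{v_k}(t)\le\rho_k<1$ for all $k$ and $t$, its mean delay is at most*

$$x\sum_{k=1}^n\prod_{l=k}^n\frac1{1-\rho_l}.$$

Take $m_k=1+\lfloor 1/(4d(1-\rho_k))\rfloor$ in Theorem 3.2. Together with Proposition 3.3, this gives a product law. For any $\rho_1,\dots,\rho_d\in[\frac12,1)$, the optimal worst-case slowdown on such trees lies between

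$$\frac{1}{256\,(4d)^{d-1}}\prod_{k=1}^d\frac1{1-\rho_k}\qquad\text{and}\qquad 2\prod_{k=1}^d\frac1{1-\rho_k}.$$

The upper bounds in Theorem 3.1 follow from a deterministic result. Fix $\sigma\in(0,1)$. Give each node $v$ a *virtual queue*, which is a single server of speed $\sigma$ with an online discipline. It receives every flow whose route contains $v$, at that flow's external arrival time. The virtual queues do not interact. Let $z_i$ be the largest sojourn time of flow $i$ in the virtual queues of its route.

**Theorem 3.4 (Emulation).** *Let $b=\sigma/(1-\sigma)$. For any network with routes of at most $d$ nodes, there is an online policy with the following property. On every arrival sequence with finitely many arrivals in each bounded interval,*

$$D_i\le Kz_i\quad\text{for every flow } i.$$

*Here $K=1$ if $d=1$, and $K=2e\,(1+b)\,B_{d-2}(b)$ if $d\ge2$.*

## 4. Congestion Control: Isolated Virtual Queues

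Our policy keeps flow $i$ away from the second and later nodes of its route until time $t_i+z_i$. This section bounds that holding time for two virtual disciplines.

By the Mecke formula for Poisson processes, a slowdown bound $S$ follows once we show that one extra flow of size $x$, inserted at any fixed time $t$, has mean delay at most $Sx$. All statements about the mean delay of a flow refer to such an inserted flow. We write $A_v(I)$ for the total size of the other flows that arrive during $I$ and have $v$ on their route.

Suppose that $f_v\le\rho$ at all times and that $T$ is a bounded stopping time for the arrivals after $t$. Optional stopping gives

$$\mathbb E\,A_v((t,t+T])\le\rho\,\mathbb E\,T. \tag{4.1}$$

**Lemma 4.1.** *Let the traffic be $\rho$-admissible and let $\eta=\sigma-\rho>0$. Consider a flow of size $x$.*

*(a) If the virtual queues use LCFS-PR, then $\mathbb E z\le dx/\eta$.*

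*(b) If they give preemptive priority to smaller original sizes, with ties broken by arrival time, then $\mathbb E z\le 8Lx/\eta^2$.*

*Proof.* Let $T$ be the sojourn time of the flow in the virtual queue of a node $v$ on its route.

(a) While the flow is present, the server works only on it and on later arrivals. For every $u>0$, therefore,

$$\sigma(T\wedge u)\le x+A_v((t,t+T\wedge u]).$$

By (4.1), $\eta\,\mathbb E(T\wedge u)\le x$. Let $u\to\infty$ and sum over the nodes of the route.

(b) Let $A'$ be the part of $A_v$ due to flows of size at most $x$. Suppose $T>u$. Then $[t,t+u]$ lies in a busy period of such flows, which starts at some $s\le t$. Hence

$$x+A'([s,t+u])\ge\sigma(t+u-s). \tag{4.2}$$

Put $\zeta=\eta/(2x)$. For $x'\le x$ we have $e^{\zeta x'}-1\le\zeta x'(1+\eta/2)$, and also $\rho(1+\eta/2)\le\rho+\eta/2$. It follows that

$$y\longmapsto\exp\big(\zeta\,[A'([t+u-y,\,t+u])-(\rho+\eta/2)y]\big)$$

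is a nonnegative supermartingale that starts at $1$. By (4.2), it reaches $\exp(\zeta(\eta u/2-x))$ whenever $T>u$. The maximal inequality gives

$$\mathbb P(T>u)\le 2e^{-\eta^2u/(4x)}.$$

Thus $\mathbb P(z>u)\le\min\{1,\,2d\,e^{-\eta^2u/(4x)}\}$. Integrating, $\mathbb Ez\le(4x/\eta^2)(1+\ln 2d)\le 8Lx/\eta^2$. ∎

The argument of part (a) also handles shortest-in-system.

*Proof of Proposition 3.3.* Let $t+T_k$ be the time at which the flow leaves $v_k$, and put $T_0=0$. Between $t+T_{k-1}$ and $t+T_k$, node $v_k$ works at unit rate on this flow or on flows that entered the network after $t$. Hence

$$T_k\wedge u\le T_{k-1}+x+A_{v_k}((t,t+T_k\wedge u]).$$

Apply (4.1) and let $u\to\infty$. This gives $(1-\rho_k)\,\mathbb ET_k\le\mathbb ET_{k-1}+x$, and the claim follows by induction. ∎

## 5. Scheduling: Emulating the Virtual Queues

### 5.1 The Policy

The first node of each route serves a flow at exactly the rate at which its virtual queue serves that flow. We call this *mirrored service*. It takes priority over all other work at the node, and its total rate is at most $\sigma$. Flow $i$ has therefore crossed its first node by time $t_i+z_i$. This settles the case $d=1$.

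Now suppose $n=d-1\ge1$. Choose an integer $\kappa\ge2$ large enough that

$$h:=\frac{\ln(1+b/n)}{\kappa-1}\le\frac{\ln2}{n},$$

and set

$$\gamma=e^h,\qquad g=\gamma^\kappa,\qquad N=\Big\lceil\frac bh\ln\Big(1+\frac nb\Big)\Big\rceil .$$

**Emulation scheme.** Cut flow $i$ into $N$ equal pieces, numbered $m=0,\dots,N-1$. For $k\ge1$, piece $m$ is assigned the following *window* at the $(k+1)$-th node of its route:

$$\big[\,t_i+z_i\gamma^mg^{k-1},\ \ t_i+z_i\gamma^mg^{k}\,\big].$$

Each node uses the capacity left by mirrored service on unfinished pieces whose windows have opened. It serves them preemptively, earliest closing time first.

The value $z_i$ is known at time $t_i+z_i$, and no window of flow $i$ opens earlier. So the scheme is online.

### 5.2 Feasibility

We first consider each node separately, as if every piece were available when its window opens.

**Lemma 5.1.** *Fix a node $v$ and an interval $[s,t]$. The mirrored service at $v$ during $[s,t]$, plus the total size of the pieces whose windows at $v$ lie in $[s,t]$, is at most $t-s$.*

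*Proof.* Put $w=t-s$, and let $Y$ be the mirrored service during $[s,t]$. For $1\le u\le N$, let $X_u$ be the total size of the flows that have at least $u$ windows at $v$ inside $[s,t]$. The quantity to be bounded equals

$$\frac1N\sum_{u=1}^N(Y+X_u).$$

Consider a flow $i$ counted in $X_u$. One of its windows has opened by time $t$, so it has left the virtual queue of $v$ by time $t$. Suppose that it arrived at time $s-a$ with $a>0$. Its windows inside $[s,t]$ span ages whose ratio is at least $\gamma^{u-1}g$. Hence $(a+w)/a\ge\gamma^{u-1+\kappa}$, which means that

$$a\le a_u:=\frac{w}{\gamma^{u-1+\kappa}-1}.$$

Every flow counted in $X_u$ is thus served in full by the virtual queue of $v$ during $[s-a_u,t]$. The work $Y$ is also done by that virtual queue during this interval. It belongs to different flows, namely those for which $v$ is the first node. Therefore

$$Y+X_u\le\sigma(w+a_u).$$

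By the choice of $h$ and $N$,

$$\sum_{u=1}^N\frac{a_u}{w}\le\sum_{l=\kappa}^\infty\frac1{e^{lh}-1}\le\frac1h\int_{(\kappa-1)h}^\infty\frac{dy}{e^y-1}=\frac1h\ln\Big(1+\frac nb\Big)\le\frac Nb .$$

The quantity to be bounded is therefore at most $\sigma w(1+1/b)=w$. ∎

*Proof of Theorem 3.4.* We first apply the usual EDF argument [14]. Suppose that some piece is unfinished at a node when its window closes at time $t$. Call a piece at this node *urgent* if its window closes by $t$. Let $s<t$ be the last time at which every urgent piece whose window opened strictly earlier is finished.

Throughout $(s,t)$, the node works at full rate on mirrored service and on urgent pieces whose windows lie in $[s,t]$. Some of that work remains at time $t$. This contradicts Lemma 5.1.

So every piece finishes within its window. The first window of a piece opens after the flow has crossed its first node. Each later window opens when the previous one closes. Pieces are therefore available when needed, and the schedule is valid.

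The last window of flow $i$ closes at age at most $z_i\gamma^{N-1}g^n$. By the choice of parameters,

$$\gamma^{N-1}g^n\le 2\Big(1+\frac nb\Big)^b\Big(1+\frac bn\Big)^n=2\exp\int_0^n\ln\Big(1+\frac by\Big)\,dy .$$

The integral over $[0,1]$ equals $\ln(1+b)+b\ln(1+1/b)$, which is at most $\ln(1+b)+1$. The integral over $[k,k+1]$ is at most $\ln(1+b/k)$. Hence $\gamma^{N-1}g^n\le2e(1+b)B_{n-1}(b)=K$. ∎

### 5.3 The Upper Bounds in Theorem 3.1

*Proof of the upper bound in (3.1).* Use LCFS-PR in the virtual queues, and choose $\sigma$ so that $1+b=(1+\beta)(1+1/d)$. Then $\eta=(1-\rho)/(d+1)$. Lemma 4.1(a) gives

$$\mathbb Ez\le d(d+1)(1+\beta)\,x.$$

For $d=1$ this equals $2Bx$, and we are done.

Let $d\ge2$. Since $(k+b)/(k+\beta)\le1+1/d$ for every $k\ge1$, we have $K\le2e^2(1+\beta)B_{d-2}(\beta)$. Also $(1+\beta)^2B_{d-2}(\beta)\le d(d-1)B$. By Theorem 3.4, the slowdown is at most

$$2e^2d^2(d^2-1)B\le15d^4B.\qquad∎$$

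*Proof of the upper bound in (3.2).* Use priority by size in the virtual queues, and choose $\sigma$ so that $b=\beta+1/L$. Then $1+b\le2(1+\beta)$, and

$$\eta=\frac{b-\beta}{(1+\beta)(1+b)}\ge\frac1{2L(1+\beta)^2}.$$

Lemma 4.1(b) gives $\mathbb Ez\le32L^3(1+\beta)^4x$.

Since $(k+b)/(k+\beta)\le1+1/(kL)$, we have $B_d(b)\le eB$. Hence $K\le4e^2(1+\beta)B$. The slowdown is at most $128e^2L^3(1+\beta)^5B$, and $128e^2<1000$. ∎

## 6. Lower Bounds: Barriers of Short Flows

Both constructions use long flows, called *elephants*, and very short flows, called *mice*. All rates vanish after a finite time.

### 6.1 The Barrier Lemma

Each node $v$ has a load limit $\rho_v<1$ and a *barrier*, which is a time interval $[\theta_v,\theta_v+w_v)$. During its barrier, $v$ receives mice of size $\mu$ at rate $\rho_v/\mu$, on the route consisting of $v$ alone. Elephants that use $v$ arrive only before $\theta_v$, and they place load at most $\rho_v$ on $v$. The total load of $v$ therefore never exceeds $\rho_v$.

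Fix $\delta\in(0,1)$ and $\Gamma>0$. We require the following of every elephant, where $t$ is its arrival time, $x$ its size and $(v_1,\dots,v_d)$ its route.

- **(C1)** $\theta_{v_1}-t\le\delta x$.
- **(C2)** $\theta_{v_{k+1}}\le\theta_{v_k}+w_{v_k}$ for $1\le k<d$.
- **(C3)** $\theta_{v_d}+w_{v_d}-t\ge\Gamma x$.

In words, the first barrier rises soon after the elephant arrives. Each later barrier rises before the previous one falls, and the last one falls late.

Let $W$ be the expected total size of the elephants. Let

$$R=\sum_v(1-\rho_v)w_v$$

be the total capacity that the mice leave free during the barriers.

**Lemma 6.1.** *Suppose that (C1)–(C3) hold and that $\Delta:=(1-\delta)W-R>0$. Let $0<S_0<\Gamma\Delta/W$. If $\mu$ is small enough, then every policy has slowdown greater than $S_0$.*

*Proof.* Fix a schedule and an elephant. Write $\theta_k$ and $e_k$ for the start and end of its $k$-th barrier, and $F_k$ for its cumulative service at its $k$-th node. By (C2),

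$$F_{k+1}(\theta_{k+1})\le F_k(\theta_{k+1})\le F_k(e_k).$$

By (C1) and the unit capacity, $F_1(\theta_1)\le\delta x$. Chaining these inequalities gives

$$F_d(e_d)\le\delta x+\sum_{k=1}^d\big(F_k(e_k)-F_k(\theta_k)\big).$$

If $F_d(e_d)<x$, then $D\ge\Gamma x$ by (C3). In every case, then, $x-F_d(e_d)\le D/\Gamma$. So the total service that this elephant receives at nodes during their barriers is at least

$$(1-\delta)x-D/\Gamma.$$

Next fix $\tau>0$. A mouse that arrives at $v$ during $[\theta_v,\theta_v+w_v-\tau]$ is served entirely within the barrier unless its delay exceeds $\tau$. Its service during the barrier is therefore at least $\mu-\mu D/\tau$. The expected total size of these mice is at least $\rho_v(w_v-\tau)$.

The total service at all nodes during their barriers is at most $\sum_vw_v$. Summing over flows and taking expectations, we obtain

$$\Delta\ \le\ \frac1\Gamma\,\mathbb E\sum_{\text{elephants}}D_i\ +\ \frac\mu\tau\,\mathbb E\sum_{\text{mice}}D_i\ +\ |\mathcal V|\,\tau. \tag{6.1}$$

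If the slowdown is at most $S_0$, the right side is at most

$$\frac{S_0W}\Gamma+\frac{\mu S_0}{\tau}\sum_vw_v+|\mathcal V|\,\tau .$$

The first term is less than $\Delta$. Choose $\tau$ small and then $\mu$ small, independently of the policy. The whole expression is then less than $\Delta$, which is a contradiction. ∎

### 6.2 Trees

*Proof of Theorem 3.2.* Number the leaves $1,\dots,M$ from left to right. During $[u-1,u)$, elephants of size $4$ arrive at rate $1/8$ on the route from leaf $u$ to the root. Only one leaf is active at a time, so the elephant load of every node is at most $1/2$. Also $W=M/2$.

Let $\theta_v$ be the largest number of a leaf in the subtree of $v$. Elephants that use $v$ arrive before $\theta_v$. A node at level $k$ has load limit $\rho_k$. The barrier of a non-root node runs from $\theta_v$ to $\theta_{\mathrm{parent}(v)}$. The barrier of the root starts at $M$ and has length $M/(16(1-\rho_d))$.

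Conditions (C1)–(C3) hold with

$$\delta=\frac14,\qquad\Gamma=\frac{M}{64(1-\rho_d)}.$$

For $k<d$, the barriers of a group of siblings at level $k$ have lengths $0,1,\dots,m_k-1$ times $m_1\cdots m_{k-1}$. There are $M/(m_1\cdots m_k)$ such groups. The barriers at level $k$ therefore have total length $M(m_k-1)/2$, and

$$R=\frac M2\sum_{k<d}(1-\rho_k)(m_k-1)+\frac M{16}\le\frac{3M}{16}.$$

Thus $\Delta\ge3M/8-3M/16=3M/16$, and

$$\frac{\Gamma\Delta}W\ge\frac{3M}{512(1-\rho_d)}>\frac{M}{256(1-\rho_d)}.$$

Lemma 6.1 completes the proof. ∎

### 6.3 The Lower Bounds in Theorem 3.1

Put

$$\Lambda=\max\Big\{1,\ \sum_{k=1}^d\frac\beta{k+\beta}\Big\}.$$

Then $\Lambda\le d$ and $\Lambda\le L/(1-\rho)$. Both lower bounds therefore follow from the next proposition.

**Proposition 6.2.** *There is an acyclic network with routes of at most $d$ nodes, and $\rho$-admissible traffic with piecewise constant rates, on which every policy has slowdown greater than $B/(256\Lambda^2)$.*

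*Proof.* **Parameters.** Set

$$\delta=\frac1{8\Lambda},\qquad\alpha=(1-4\delta)\beta,\qquad P_k=B_k(\alpha).$$

Then $\alpha>0$, and

$$\frac{P_d}{B}=\prod_{k=1}^d\Big(1-\frac{4\delta\beta}{k+\beta}\Big)\ge1-4\delta\Lambda=\frac12 . \tag{6.2}$$

Choose $r>1$ with $r^d\le2$ and $r^2<1+\alpha/d$. Then choose an integer $Q$ large enough that

$$\Big(1-\frac1Q\Big)\Big(1+\frac\alpha d\Big)\ge r^2\qquad\text{and}\qquad\frac{\alpha+1/Q}{\beta}<1-3\delta. \tag{6.3}$$

For $1\le q\le Q$ and $1\le k\le d$, let $\ell(q,k)=(k-1)Q+q$. This is a bijection onto $\{1,\dots,dQ\}$. Let $s(q,k)$ be the integer such that

$$r^{-k}P_{k-1}<\ell(q,k)\,r^{s(q,k)}\le r^{-(k-1)}P_{k-1}, \tag{6.4}$$

and let $\bar s=\max_{q,k}|s(q,k)|$. A large integer $H$ and a large time $T$ will be chosen at the end.

**Nodes.** The nodes are the pairs of integers $(p,n)$ with

$$1-\bar s\le p\le H+\bar s,\qquad 1\le n\le\lfloor T/r^p\rfloor+dQ.$$

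Node $(p,n)$ has load limit $\rho$. Its barrier is given by

$$\theta=n\,r^p,\qquad w=(\alpha Q+1)\,r^p .$$

**Elephants.** There is one Poisson stream for each pair $(i,q)$ with $1\le i\le H$ and $1\le q\le Q$. Its flows have size $x_i=r^i/\delta$, and they arrive at rate $\rho/x_i$ during $[0,T)$. A flow of this stream that arrives at time $t$ has as its $k$-th node the pair $(p,n)$ with

$$p=i+s(q,k),\qquad n=\lfloor t/r^p\rfloor+\ell(q,k).$$

The route changes finitely often as $t$ varies. So there are finitely many types, and their rates are piecewise constant. The edges of the network are the consecutive pairs of nodes on these routes.

**Admissibility.** Fix a node $(p,n)$ and a time $t$. Suppose that a flow of stream $(i,q)$ arriving at $t$ would use this node at hop $k$. Then $\ell(q,k)=n-\lfloor t/r^p\rfloor$. This determines $q$ and $k$, and then $i=p-s(q,k)$ is determined as well. At most one stream therefore loads the node at time $t$, and its load is $\rho$. Moreover, $\ell(q,k)\ge1$ forces $t<nr^p=\theta$.

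**Barrier conditions.** Fix an elephant of stream $(i,q)$ that arrives at time $t$. Write $\ell_k=\ell(q,k)$ and $a_k=\ell_k\,r^{i+s(q,k)}$. By (6.4),

$$r^{i-k}P_{k-1}<a_k\le r^{i-k+1}P_{k-1}. \tag{6.5}$$

The start $\theta_k$ of its $k$-th barrier satisfies

$$a_k\Big(1-\frac1{\ell_k}\Big)<\theta_k-t\le a_k. \tag{6.6}$$

That barrier has length $(\alpha Q+1)a_k/\ell_k$. Since $\ell_k\le kQ$, its end $e_k$ satisfies

$$e_k-t>a_k\Big(1+\frac{\alpha Q}{\ell_k}\Big)\ge a_k\Big(1+\frac\alpha k\Big)>r^{i-k}P_k. \tag{6.7}$$

We can now check the three conditions.

- Condition (C1) holds because $\theta_1-t\le a_1\le r^i=\delta x_i$.
- Condition (C2) holds because $\theta_{k+1}-t\le a_{k+1}\le r^{i-k}P_k<e_k-t$.
- By (6.7), (6.2) and $r^d\le2$, we have $e_d-t>r^iB/4$. So (C3) holds with $\Gamma=\delta B/4$.

**Acyclicity.** By (6.5), $a_{k+1}>r^{-2}(1+\alpha/k)\,a_k$. Also $\ell_{k+1}>Q$. Using (6.6) and (6.3),

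$$\theta_{k+1}-t>\Big(1-\frac1Q\Big)r^{-2}\Big(1+\frac\alpha d\Big)a_k\ge a_k\ge\theta_k-t.$$

Thus $\theta$ strictly increases along every edge. The network is acyclic, and the nodes of each route are distinct.

**Capacity during the barriers.** We have $W=\rho HQT$ and

$$R=(1-\rho)(\alpha Q+1)\sum_{p=1-\bar s}^{H+\bar s}\big(\lfloor T/r^p\rfloor+dQ\big)\,r^p .$$

Therefore

$$\lim_{T\to\infty}\frac RW=\frac{\alpha+1/Q}{\beta}\Big(1+\frac{2\bar s}H\Big).$$

The number $\bar s$ does not depend on $H$. By (6.3), we may choose $H$ and then $T$ so that $R\le(1-3\delta)W$. Then $\Delta\ge2\delta W$, and

$$\frac{\Gamma\Delta}{W}\ge\frac{\delta^2B}{2}=\frac{B}{128\Lambda^2}.$$

Apply Lemma 6.1 with $S_0=B/(256\Lambda^2)$. ∎

This completes the proof of Theorem 3.1.

**Remark 6.3 (Averaging over all flows).** Giving up per-type guarantees helps little. In Proposition 6.2, the mice have expected total size $\beta R\le\beta W$. The expected size of all the traffic is thus at most $W/(1-\rho)$. Inequality (6.1), with $\tau$ and $\mu$ small, then shows that every policy satisfies

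$$\frac{\mathbb E\sum_iD_i}{\mathbb E\sum_ix_i}\ \ge\ \frac{(1-\rho)\,B}{256\,d^2},$$

where the sums are over all flows.

**Remark 6.4 (Long-run averages).** Either construction can be repeated periodically. Inequality (6.1) holds for the flows of each period, because the other flows only consume capacity. It is linear in the delays. So the lower bounds also hold for expected delays averaged over any number of periods, and they are not a start-up effect.

## 7. Discussion

For one queue, a bound on the instantaneous load gives the same slowdown guarantee as constant rates do. For a network, the two assumptions lead to very different answers. The baseline (1.1) relies on a stable traffic pattern, and central control cannot replace that assumption, even with full knowledge of the future. For fixed $d$, the optimal worst-case order $(1-\rho)^{-d}$ is already attained by shortest-in-system, which needs only a timestamp. For long routes at a fixed load, our emulation policy reduces the exponential bound of Proposition 3.3 to a polynomial in $d$.

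The lower bounds are worst-case statements. They use large networks, widely separated flow sizes, and rates that change in a coordinated way on the time scale of the long flows. They do not give exponent $d$ on one fixed network as $\rho\to1$. For a fixed tree, Theorem 3.2 gives a bound of order $M/(1-\rho)$.

The lower bounds apply to packetized schedules, since these are special cases of ours. The policy of Section 5 is analyzed only for divisible flows, and we have not studied its version for a fixed slot length.

Two questions remain open. The first is to close the polynomial gap in (3.1). The second is to find how slowly the rates must change, relative to the longest flows, for the baseline to be recovered.

## References

[1] M. Alizadeh, S. Yang, M. Sharif, S. Katti, N. McKeown, B. Prabhakar and S. Shenker. pFabric: Minimal near-optimal datacenter transport. *SIGCOMM*, 2013.

[2] M. Andrews, B. Awerbuch, A. Fernández, T. Leighton, Z. Liu and J. Kleinberg. Universal-stability results and performance bounds for greedy contention-resolution protocols. *J. ACM* 48, 2001.

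[3] M. Andrews, A. Fernández, A. Goel and L. Zhang. Source routing and scheduling in packet networks. *J. ACM* 52, 2005.

[4] M. Andrews, A. Fernández, M. Harchol-Balter, T. Leighton and L. Zhang. General dynamic routing with per-packet delay guarantees of O(distance + 1/session rate). *SIAM J. Comput.* 30, 2000.

[5] M. Andrews and L. Zhang. The effects of temporary sessions on network performance. *SIAM J. Comput.* 33, 2004.

[6] M. A. Bender, S. Chakrabarti and S. Muthukrishnan. Flow and stretch metrics for scheduling continuous job streams. *SODA*, 1998.

[7] T. Bonald and A. Proutière. On performance bounds for balanced fairness. *Performance Evaluation* 55, 2004.

[8] A. Borodin, J. Kleinberg, P. Raghavan, M. Sudan and D. P. Williamson. Adversarial queuing theory. *J. ACM* 48, 2001.

[9] J. Boyar, L. M. Favrholdt, K. S. Larsen, K. Schewior and R. van Stee. Forwarding packets greedily on the line. arXiv:2603.06039, 2026.

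[10] A. Charny and J.-Y. Le Boudec. Delay bounds in a network with aggregate scheduling. *Quality of Future Internet Services*, 2000.

[11] M. Chrobak and C. Kenyon-Mathieu. Competitiveness via doubling. *SIGACT News* 37, 2006.

[12] A. Greenberg et al. VL2: A scalable and flexible data center network. *SIGCOMM*, 2009.

[13] J. M. Harrison, C. Mandayam, D. Shah and Y. Yang. Resource sharing networks: Overview and an open problem. *Stochastic Systems* 4, 2014.

[14] W. A. Horn. Some simple scheduling algorithms. *Naval Research Logistics Quarterly* 21, 1974.

[15] S. Im and B. Moseley. Scheduling in bandwidth constrained tree networks. *SPAA*, 2015.

[16] F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.

[17] F. T. Leighton, B. M. Maggs and S. B. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica* 14, 1994.

[18] J. Perry, A. Ousterhout, H. Balakrishnan, D. Shah and H. Fugal. Fastpass: A centralized "zero-queue" datacenter network. *SIGCOMM*, 2014.

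[19] B. Prabhakar and N. McKeown. On the speedup required for combined input- and output-queued switching. *Automatica* 35, 1999.

[20] A. Rosén and M. S. Tsirkin. On delivery times in packet networks under adversarial traffic. *Theory of Computing Systems* 39, 2006.

[21] D. Shah and Q. Xie. Centralized congestion control and scheduling in a datacenter. arXiv:1710.02548, 2017.
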